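\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Reaching the Algorithmic Threshold of Spin Glasses\\ with Reversible Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

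\begin{abstract}
Many diffusions share the same Gibbs measure. We show that a suitable choice among them optimizes mean-field spin glasses as well as the best known algorithms do. For every mixed $p$-spin Hamiltonian without external field, on the cube or the ball, we construct a time-homogeneous diffusion that is reversible for the Gibbs measure at one fixed temperature and comes within $\eps$ of the optimal energy of incremental message passing. Its covariance coefficient is a rank-one perturbation of the identity and does not depend on the disorder. Its Euler discretization needs $\mathrm{poly}(1/\eps)$ gradient evaluations, independently of the dimension. For the Sherrington--Kirkpatrick model, it finds an approximate global minimizer. The analysis uses no mixing estimate. It combines a general descent bound for diffusions slowed in one direction with a family of convex bodies built from a one-dimensional martingale.
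\end{abstract}

\section{Introduction}
We study the high-dimensional non-convex problem
\begin{equation}\label{eq:problem}
\underset{x\in\K}{\text{minimize}}\ H(x),
\end{equation}
where $H$ is a mixed $p$-spin Hamiltonian, that is, a polynomial with independent Gaussian coefficients, and $\K\subset\R^d$ is a cube or a ball. Erdogdu, Mackey and Shamir \cite{EMS} proposed to treat the diffusion coefficient of a noisy gradient method as a design variable, to be matched to the objective. Their guarantees pass through convergence to equilibrium, which for spin glasses at low temperature can take time exponential in $d$ \cite{BJ}. They therefore leave open what design can achieve on \eqref{eq:problem}.

There is a sharp benchmark for this question. Hessian descent and incremental message passing \cite{Subag,Montanari,AMS} reach an energy known as the \emph{algorithmic threshold}, and for even models no Lipschitz algorithm goes beyond it \cite{HS}. These methods do not preserve the Gibbs measure. The Langevin diffusion does, but it is predicted to miss the threshold for many mixtures \cite{FFR,AM,Lang}. One might suspect that detailed balance is itself the obstacle. We prove that it is not. In more detail:
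\begin{itemize}
\item We give a non-equilibrium descent bound for Gibbs diffusions that move freely along the level sets of a function $V$ and slowly across them (Theorem~\ref{thm:descent}). It applies to any smooth objective satisfying a pointwise condition on Hessians.
\item For every mixture, we construct a disorder-independent $V$ with convex sublevel sets for which this bound equals the optimal message passing energy, up to $\eps$ (Theorem~\ref{thm:main}). The diffusion has no annealing schedule and no auxiliary variables, and the objective is unchanged on $\K$. The guarantee holds at every time beyond a dimension-free one.
\item We show that $\mathrm{poly}(1/\eps)$ Euler steps suffice. For the Sherrington--Kirkpatrick (SK) model, this gives global optimization (Corollary~\ref{cor:sk}).
\end{itemize}
Our covariance coefficient is dominated by the identity, so the spectral gap of the designed diffusion is no larger than that of the Langevin diffusion. The design works by slowing the process down.

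Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:descent} states the descent bound and a tool for checking its main condition. Section~\ref{sec:opt} states the optimization guarantees, and Section~\ref{sec:apps} constructs the designs. Proofs are in the appendices.

\subsection{Related work}
Equilibrium analyses of diffusion-based optimization include \cite{RRT,EMS}, and the recipe for diffusions with a prescribed invariant measure appears in \cite{MCF}. Our design on the ball has the form used in \cite[Sec.~5.2]{EMS}, with different radial and tangential rates. There the radial rate is increased to handle heavy tails, whereas we decrease it.

Subag \cite{Subag} optimized spherical models by growing the radius along extreme eigenvectors of the Hessian. We borrow his use of spectral estimates that hold at all points simultaneously. Montanari \cite{Montanari} and El Alaoui, Montanari and Sellke \cite{AMS} treated the cube by message passing, and the control problem \eqref{eq:control} comes from their work. Jekel, Sandhu and Shi \cite{JSS} gave a Hessian method for the SK model with a time-dependent potential. The comparison with free convolution, uniformly over diagonal shifts, appears there. The iteration count is an unspecified function of $\eps$ in \cite[Thm.~3]{AMS} and is $\exp(O(\eps^{-2}))$ in \cite{JSS}. Herman et al.\ \cite{Herman} recently gave a fully polynomial algorithm for the SK model. Our polynomial bound on gradient evaluations holds for every mixture.

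The closest result on reversible dynamics is due to Sellke \cite{Sellke}, who proved that low-temperature Langevin dynamics attains the threshold for \emph{pure spherical} models. As in his work, we show that the dynamics cannot linger at points with many unstable directions. For mixed models his upper and lower bounds do not match. We know of no earlier result of this kind for general mixtures or for the cube.

Following minimizers through a slowly changing problem is the classical idea of continuation; see \cite{YMG} for a study on spin glasses. Our proofs also use the ``improve or localize'' principle of \cite{JNJ} and the Markovian projection of a martingale \cite{Gyongy}.

\section{Spin Glass Optimization with Diffusions: Preliminaries}\label{sec:prelim}
Fix a nonzero mixture $\xi(t)=\sum_{p=2}^P c_p^2t^p$. With independent standard Gaussians $g_{i_1\dots i_p}$, the energy per site is
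\[
H(x)=\sum_{p=2}^P c_p\,d^{-(p+1)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
\]
The set $\K$ is the cube $[-1,1]^d$ or the ball $\{\sum_i x_i^2\le d\}$, and $\Pi_\K$ is the projection onto it. The target energy is $-E_\star$. For the ball, $E_\star=\int_0^1\sqrt{\xi''(t)}\,dt$. For the cube,
\begin{equation}\label{eq:control}
E_\star=\sup\Big\{\int_0^{t_*}\!\sqrt{\xi''(t)}\,\E|w_t|\,dt\ :\ \E w_t^2=1\text{ for a.e. }t\le t_*,\ \ |M_{t_*}|\le1\Big\}.
\end{equation}
Here $t_*\le1$, $w$ is progressively measurable, and $M_t$ is the It\^o integral of $w$ over $[0,t]$ against a scalar Brownian motion.

The threshold $\ALG$ of \cite{AMS,HS} is the infimum of an extended Parisi functional. For the ball, $E_\star=\ALG$. For the cube, $E_\star$ is at least the value of every incremental message passing algorithm of \cite[Thm.~2]{AMS}. Moreover, $E_\star\ge\ALG$ whenever that infimum is attained, because \cite[Thm.~3]{AMS} is proved by exhibiting controls in \eqref{eq:control} with values tending to $\ALG$. For even $\xi$, an algorithm with values in $\K$ that is $O(1)$-Lipschitz in the disorder goes below $-\ALG-\eps$ only with exponentially small probability \cite{HS}.

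We impose the constraint by a soft wall. Fix a smooth $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and let $\chi(s)=(|s|-1)_+^4/(1+(|s|-1)_+^2)$. With $\|x\|^2=\frac1d\sum_ix_i^2$, the objective is
\begin{equation}\label{eq:f}
f(x)=\vartheta(10-\|x\|^2)H(x)+\eps^{-5}\cdot
\begin{cases}\frac1d\sum_i\chi(x_i)&\text{for the cube},\\ \chi(\|x\|)&\text{for the ball}.\end{cases}
\end{equation}
Thus $f=H$ on $\K$. The Gibbs measure at inverse temperature $\gamma$ is $p_\gamma\propto e^{-\gamma d\,f}$. For a covariance coefficient $a(x)\succ0$, consider the diffusion
\begin{equation}\label{eq:sde}
dZ_t=b(Z_t)\,dt+\sqrt{2/\gamma}\;a(Z_t)^{1/2}dB_t,\qquad b=-a\nabla f+\gamma^{-1}\dv a,
\end{equation}
where $B$ is a standard Brownian motion in $\R^d$ and $\nabla$ is normalized as below. Its generator is $\mathcal Ag=(\gamma p_\gamma)^{-1}\sum_{ij}\partial_i(p_\gamma a_{ij}\partial_jg)$, so it is reversible for $p_\gamma$. The choice $a=I$ is the Langevin diffusion. The Euler discretization is
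\begin{equation}\label{eq:euler}
X_{m+1}=X_m+\eta\,b(X_m)+\sqrt{2\eta/\gamma}\;a(X_m)^{1/2}W_m,\qquad W_m\sim\mathsf N(0,I).
\end{equation}

\paragraph{Notation.}
Inner products and norms of vectors are normalized: $\ip{x,y}=\frac1d\sum_ix_iy_i$, $\|x\|_p^p=\frac1d\sum_i|x_i|^p$, and $x\otimes y=xy^\top/d$. Accordingly $\nabla g=d\,(\partial_ig)_i$ and $\nabla^2g=d\,(\partial_{ij}g)_{ij}$, while $(\dv a)_i=\sum_j\partial_ja_{ij}$. Matrix norms are the usual ones. ``With high probability'' and $o(1)$ refer to $d\to\infty$ with all other parameters fixed. A quantity is \emph{polynomial} if it is at most $\eps^{-C}$ with $C$ depending only on $\xi$. We use the standard fact that, with high probability, $|H|$, $\|\nabla H\|$, $\|\nabla^2H\|_\op$ and the Lipschitz constant of $\nabla^2H$ are at most a constant $C_\xi$ on $\{\|x\|\le4\}$ (see, e.g., \cite{HS}).

\section{Explicit Bounds on Energy Descent}\label{sec:descent}
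In Conditions~\ref{con:smooth}--\ref{con:slope} and Theorem~\ref{thm:descent}, $f$ is an arbitrary deterministic objective. Given a function $V:\R^d\to\R$ and a level $v_0>0$, our design is
\begin{equation}\label{eq:design}
a=I-(1-\rho)\,n\otimes n,\qquad \rho=\gamma^{-3/4},\qquad
n=\vartheta\Big(\frac{V}{v_0}\Big)\,\vartheta(5-\|x\|^2)\,\frac{\nabla V}{\|\nabla V\|}.
\end{equation}
On $\D=\{\|x\|\le2,\ V\ge v_0\}$ both cutoffs equal one. There the process moves at rate $1$ along the level sets of $V$ and at rate $\rho$ across them. We state three conditions in terms of one constant $L\ge2$ and levels with $1/L\le v_0$ and $4v_0\le v_1\le L$.

\begin{condition}[Smoothness]\label{con:smooth}
The function $f$ is $C^2$ with $\|\nabla^2f\|_\op\le L$ on $\R^d$. On $\{\|x\|\le3\}$, each $g\in\{f,V\}$ is $C^2$, satisfies $|g|,\|\nabla g\|,\|\nabla^2g\|_\op\le L$, and obeys
\[
\|\nabla g(y)-\nabla g(x)-\nabla^2g(x)(y-x)\|_1\le L\|y-x\|^2.
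\]
\end{condition}
The remainder is measured in $\|\cdot\|_1$ so that separable functions, such as the wall in \eqref{eq:f}, have dimension-free constants.

\begin{condition}[Confinement and non-degeneracy]\label{con:conf}
We have $\{f\le1\}\subset\{\|x\|\le2\}$ and $\int e^{-d\,f(x)}dx\le e^{Ld}$. Moreover, $\|\nabla V\|\ge1/L$ on $\{\|x\|\le3,\ V\ge v_0/2\}$.
\end{condition}

On $\D$, define the Lagrange multiplier and the tangential gradient
\[
\lambda=-\frac{\ip{\nabla f,\nabla V}}{\|\nabla V\|^2},\qquad G=\nabla f+\lambda\nabla V.
\]
The multiplier is the decrease of $f$ per unit increase of $V$ in the normal direction. The last condition says that points with a small multiplier are strongly unstable.

\begin{condition}[Instability below slope $\ell$]\label{con:slope}
There is an $L$-Lipschitz function $\ell:[v_0,v_1]\to[1/L,L]$ with the following property. If $x\in\D$, $V(x)\le v_1$ and $\lambda(x)\le\ell(V(x))$, then $\nabla^2f(x)+\lambda(x)\nabla^2V(x)$ has at least $d/L$ eigenvalues in $(-\infty,-1/L]$.
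\end{condition}

\begin{theorem}[Energy descent of slowed diffusions]\label{thm:descent}
There is an absolute constant $C$ for which the following holds. Assume Conditions~\ref{con:smooth}--\ref{con:slope}, use the design \eqref{eq:design}, and let $\gamma\ge L^C$, $\eta\le1/\gamma$ and $T=\gamma^{4/5}$. Suppose the initial point satisfies $2v_0\le V\le4v_0$ and $f\le f_0$ for a number $f_0\le\frac12$. Put
\[
\bar f=f_0-\int_{4v_0}^{v_1}\ell(v)\,dv+\frac2L.
\]
\begin{enumerate}
\item[(i)] For $N=\lceil T/\eta\rceil$, we have $\P(f(X_N)>\bar f)=o(1)$.
\item[(ii)] If $Z_0$ has a Lebesgue density bounded by $L^d$, then $\sup_{t\ge T}\P(f(Z_t)>\bar f)=o(1)$.
\end{enumerate}
The $o(1)$ terms depend only on $d,L,\gamma,\eta$.
\end{theorem}

The proof, in Appendix~\ref{app:descent}, compares three time scales. Unstable points dissipate energy so quickly that the process spends time at most of order $\gamma^{7/10}$ at them. Crossing the level sets takes time of order $\gamma^{3/4}$. Thermal and discretization errors matter only after time of order $\gamma$. Hence nearly all progress in $V$ is made at slope at least $\ell$.

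\subsection{A sufficient condition for instability}
For spin glasses, Condition~\ref{con:slope} reduces to a scalar inequality. The next result is proved in Appendix~\ref{app:spectral}.

\begin{proposition}[Instability certificate]\label{prop:cert}
There is an absolute constant $C$ such that, for each fixed $K\ge2$, the following holds with high probability, simultaneously for all $\|x\|\le3$ with $s=\sqrt{\xi''(\|x\|^2)}\in[1/K,K]$ and all $D\in[0,K]^d$. Let $\mathsf i$ be a uniform index in $\{1,\dots,d\}$. Suppose a random variable $\omega\in[0,K]$, defined jointly with $\mathsf i$, satisfies
\begin{equation}\label{eq:cert}
2s\,\E\omega\,\sqrt{\E\omega^2}-\E[D_{\mathsf i}\,\omega^2]\ge1/K.
\end{equation}
Then $\nabla^2H(x)+\diag(D)$ has at least $K^{-C}d$ eigenvalues in $(-\infty,-K^{-C}]$.
\end{proposition}

\section{Explicit Bounds on Optimization Error}\label{sec:opt}
Combining Theorem~\ref{thm:descent} with the designs of Section~\ref{sec:apps} gives our main result. Its proof is completed in Appendix~\ref{app:main}.

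\begin{theorem}[Reversible diffusions reach the threshold]\label{thm:main}
Fix $\xi$, and let $\K$ be the cube or the ball. There are $\eps_0,C>0$, depending only on $\xi$, such that for each $\eps\le\eps_0$ there are a function $V$ and numbers $v_0$ and $r_1<r_2$, all independent of the disorder, with the following property.

Fix $\gamma\ge\eps^{-C}$ and $\eta\le1/\gamma$. Run \eqref{eq:sde} and \eqref{eq:euler} with objective \eqref{eq:f} and design \eqref{eq:design}, from a uniform point of $[r_1,r_2]^d$. Then $Z$ is reversible for $p_\gamma$, and, with $N=\lceil\gamma^{4/5}/\eta\rceil$,
\[
\P\big(H(\Pi_\K X_N)>-E_\star+\eps\big)\to0,\qquad
\sup_{t\ge\gamma^{4/5}}\P\big(H(\Pi_\K Z_t)>-E_\star+\eps\big)\to0
\]
as $d\to\infty$. In particular, $\lceil\eps^{-2C}\rceil$ gradient evaluations suffice.
\end{theorem}

For the SK model, $\xi(t)=t^2/2$, Chen \cite{Chen} proved that the zero-temperature Parisi minimizer is strictly increasing (see \cite{Lopatto} for positive temperature). This is Assumption~2 of \cite{AMS}. Under it, the infimum defining $\ALG$ is attained and $\min_{\{\pm1\}^d}H\to-\ALG$.

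\begin{corollary}[Global optimization of the SK model]\label{cor:sk}
For the SK model on the cube, rounding $\Pi_\K X_N$ one coordinate at a time gives $\sigma\in\{\pm1\}^d$ with $H(\sigma)\le\min_{\{\pm1\}^d}H+2\eps$, with high probability.
\end{corollary}

Indeed, the diagonal terms of $H$ are $o(1)$ uniformly on the cube. The rest of $H$ is affine in each coordinate, so it can be rounded without loss.

\section{Applications to Spherical and Ising Models}\label{sec:apps}
We now construct $V$. Throughout, $\eps$ is small, $\delta=\eps^4$ and $v_0=8\delta$.

\subsection{A simple design for the ball}\label{sec:ball}
Take $V(x)=\|x\|^2$, $v_1=1$ and $\ell=(1-\delta)\sqrt{\xi''}$. This $V$ is the same for every mixture. For $v_0\le V(x)\le1$,
\[
\nabla^2f+\lambda\nabla^2V\preceq\nabla^2H+2\lambda_+I.
\]
If $\lambda\le\ell(V(x))$, then $\omega=1$ and $D_i=2\lambda_+$ make the left side of \eqref{eq:cert} at least $2\delta\sqrt{\xi''(v_0)}$. So Condition~\ref{con:slope} holds with high probability, with polynomial $L$.

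\subsection{A convex-order design for the cube}\label{sec:cube}
Choose a control $(w,t_*)$ in \eqref{eq:control} with value at least $E_\star-\delta$, and extend $w$ by zero outside $[0,t_*]$. We replace the ball of radius $\sqrt t$ by a smoothed version of the set of vectors whose empirical distribution is dominated, in convex order, by the law of $M_t$.

Let $S$ have a fixed smooth density supported in $(0,1)$, and let $U$ be uniform on $[-1,1]$, independently of each other and of the control. Using an independent coin, set
\[
Y_t=\begin{cases}|(1-2\delta)M_{t+\delta S}+\delta U|&\text{with probability }1-\delta,\\
\text{a uniform point of }[0,1-\delta]&\text{with probability }\delta.\end{cases}
\]
Then $Y_t\in[0,1-\delta]$. With $\Gamma_t(y)=\E(Y_t-y)_+$ and $\varpi(y)=\min\{1,(2-y)_+\}$, define
\begin{equation}\label{eq:Phi}
u_{t,x}(y)=\frac1d\sum_i(|x_i|-y)_+-\Gamma_t(y),\qquad
\Phi(t,x)=\frac13\int_0^\infty\varpi(y)\,\big(u_{t,x}(y)\big)_+^3\,dy.
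\end{equation}
The function $\Phi$ is convex in $x$. It is nonincreasing in $t$ because $M$ is a martingale. We define $V(x)\ge0$ as the unique solution of
\begin{equation}\label{eq:V}
\Phi(V(x),x)=\theta\,V(x),\qquad\theta=\delta^{16}.
\end{equation}
Its sublevel sets $\{V\le t\}=\{\Phi(t,\cdot)\le\theta t\}$ are convex. For a given $x$, we write
\[
t=V(x),\qquad u=u_{t,x},\qquad \psi=\varpi\,u_+^2,\qquad J=\theta-\partial_t\Phi(t,x)\ge\theta.
\]

\begin{proposition}[Regularity of the design]\label{prop:reg}
The function $V$ meets the requirements of Conditions~\ref{con:smooth} and~\ref{con:conf} with polynomial $L$. For $\|x\|\le3$, the matrix $\nabla^2V(x)-J^{-1}\diag(\psi(|x_i|))$ has polynomial nuclear norm.
\end{proposition}

\begin{proposition}[Slope of the design]\label{prop:slope}
With high probability, Condition~\ref{con:slope} holds with polynomial $L$, with $v_1=t_*-\delta$, and with
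\[
\ell(t)=(1-12\delta)\sqrt{\xi''(t-7\delta)}\,\max\{\delta,\ \E|w_{t+\delta S}|\}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:cube}. The key observation is that $u''$ is the difference between the empirical law of the $|x_i|$ and the law of $Y_t$. One integration by parts then shows that $u(|x_{\mathsf i}|)$ is stochastically dominated by $u(Y_t)$, at \emph{every} $x$. As a result, we never need to track the empirical distribution along the trajectory. This avoids a Gr\"onwall argument and keeps all constants polynomial.

\section{Conclusion}
A rank-one change of the covariance coefficient lets a reversible, fixed-temperature diffusion match message passing on mixed $p$-spin models. The guarantee holds out of equilibrium, so the mixing rate is not the only useful criterion for choosing a diffusion.

The result has some limits. We treat soft constraints, zero external field, and initial points near the origin. On the cube, the design takes a near-optimal scalar control as input, and we do not bound the cost of computing it. The exponent $C$ is large. Finally, we prove that the designed diffusion succeeds, not that the Langevin diffusion fails.

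\begin{thebibliography}{99}\small
\bibitem{BJ} G.~Ben Arous and A.~Jagannath. Spectral gap estimates in mean field spin glasses. \emph{Comm. Math. Phys.}, 2018.
\bibitem{Chen} H.-B.~Chen. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032, 2026.
\bibitem{AM} A.~El Alaoui and A.~Montanari. Algorithmic thresholds in mean field spin glasses. arXiv:2009.11481, 2020.
\bibitem{AMS} A.~El Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 2021. arXiv:2001.00904.
\bibitem{EMS} M.~A.~Erdogdu, L.~Mackey, and O.~Shamir. Global non-convex optimization with discretized diffusions. \emph{NeurIPS}, 2018.
\bibitem{FFR} G.~Folena, S.~Franz, and F.~Ricci-Tersenghi. Rethinking mean-field glassy dynamics and its relation with the energy landscape. \emph{Phys. Rev. X}, 2020.
\bibitem{Gyongy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 1986.
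\bibitem{Herman} D.~Herman, S.~Chakrabarti, J.~L.~Kim, and G.~Ozgul. A fully polynomial approximation algorithm for the Sherrington--Kirkpatrick model. arXiv:2611.05446, 2026.
\bibitem{HS} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.
\bibitem{JSS} D.~Jekel, J.~S.~Sandhu, and J.~Shi. Potential Hessian ascent: the Sherrington--Kirkpatrick model. arXiv:2408.02360, 2024.
\bibitem{JNJ} C.~Jin, P.~Netrapalli, and M.~I.~Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. \emph{COLT}, 2018.
\bibitem{Lang} J.~Lang, V.~Citro, L.~Leuzzi, and F.~Ricci-Tersenghi. Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses. arXiv:2608.20623, 2026.
\bibitem{Lopatto} P.~Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756, 2026.
\bibitem{MCF} Y.-A.~Ma, T.~Chen, and E.~Fox. A complete recipe for stochastic gradient MCMC. \emph{NeurIPS}, 2015.
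\bibitem{Montanari} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
\bibitem{Pastur} L.~A.~Pastur. On the spectrum of random matrices. \emph{Theoret. Math. Phys.}, 1972.
\bibitem{RRT} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{Sellke} M.~Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956, 2023.
\bibitem{Subag} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
\bibitem{YMG} A.~Yamamura, H.~Mabuchi, and S.~Ganguli. Geometric landscape annealing as an optimization principle underlying the coherent Ising machine. \emph{Phys. Rev. X}, 2024.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:descent}: Energy descent}\label{app:descent}
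In this appendix, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors $L^{C'}$ with $C'$ absolute. Since $\gamma\ge L^C$, any fixed positive power of $\gamma$ dominates such factors once $C$ is large.

By Conditions~\ref{con:smooth} and~\ref{con:conf}, the fields $n$ and $a\nabla f$ are $C^1$ and globally $O(1)$-Lipschitz. Writing $\partial n$ for the Jacobian matrix,
\[
\dv(n\otimes n)=d^{-1}\big[(\partial n)n+\tr(\partial n)\,n\big],
\]
so $\|\dv a\|\lesssim1$. For fixed $d$, the remainder bound in Condition~\ref{con:smooth} makes $\nabla^2V$ locally Lipschitz. Thus \eqref{eq:sde} is uniformly elliptic, with locally Lipschitz coefficients of linear growth. It is therefore well posed and reversible for $p_\gamma$. On $\D$, we have $a\nabla f=G-\rho\lambda\nabla V$, and $\lambda$ is $O(1)$-bounded and $O(1)$-Lipschitz.

Until Section~\ref{app:persist}, $Z_t$ denotes either the diffusion or the interpolated Euler chain, whose coefficients are frozen on each interval $[m\eta,(m+1)\eta)$. Let
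\[
\tau=2T\wedge\inf\{t:\ f(Z_t)\ge1\text{ or }V(Z_t)\le v_0\},
\]
so that $Z_t\in\D$ for $t\le\tau$. Let $\Omega_0$ be the high-probability event that $\|B_t-B_{m\eta}\|\le2\sqrt\eta$ on each of these intervals up to time $2T$. On $\Omega_0$, before $\tau$, the Euler chain moves by $O(\eta+\sqrt{\eta/\gamma})=O(1/\gamma)$ within a step. Hence in both cases, on $\Omega_0$ and for $t\le\tau$,
\begin{equation}\label{eq:ito}
dZ_t=\big(-G+\rho\lambda\nabla V+O(1/\gamma)\big)dt+\sqrt{2/\gamma}\,\Sigma_t\,dB_t.
\end{equation}
Here functions are evaluated at $Z_t$, and $\|\Sigma_t\|_\op\le1$ and $\|\Sigma_t-I\|_F\le1$ at all times.

Apply It\^o's formula to $f$ and $V$. The second-order terms are $O(1/\gamma)$ per unit time. The martingale terms have quadratic variation $O(T/(\gamma d))=o(1)$. So with high probability, for all $t\le\tau$,
\begin{align}
f(Z_t)&=f(Z_0)-\int_0^t\big(\|G\|^2+\rho\lambda^2\|\nabla V\|^2\big)ds+O(\gamma^{-1/5}),\label{eq:fpath}\\
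V(Z_t)&=\bar V_t+O(\gamma^{-1/5}),\qquad\text{where }\ \bar V_t=V(Z_0)+\int_0^t\rho\lambda\|\nabla V\|^2ds.\label{eq:Vpath}
\end{align}
In particular, $\int_0^\tau\|G\|^2ds\lesssim1$.

\subsection{Unstable points dissipate energy}
Call a time $t\le\tau$ \emph{bad} if $V(Z_t)\le v_1$ and $\lambda(Z_t)\le\ell(V(Z_t))$. Put $h=\gamma^{1/100}$.

\begin{lemma}\label{lem:escape}
Fix $t\le 2T$. Outside an event of probability $o(1)$, uniformly in $t$, the following holds: if $t$ is bad and $t+h\le\tau$, then $\int_t^{t+h}\|G\|^2ds\gtrsim\gamma^{-2/3}h^{-7/3}$.
\end{lemma}

\begin{proof}
Condition on the past at time $t$, assume $t$ is bad, and put $x=Z_t$. Let $A=\nabla^2f(x)+\lambda(x)\nabla^2V(x)$, let $\Pi$ be its spectral projector onto $(-\infty,-1/L]$, and set
\[
Q_s=e^{sA}\Pi,\qquad \Xi=\int_0^hQ_s\,dB_{t+s},\qquad \Xi'=\int_0^hQ_s(\Sigma_{t+s}-I)\,dB_{t+s}.
\]
Then $\|Q_s\|_\op\le e^{-s/L}$. The vector $\Xi$ is Gaussian with covariance $\int_0^hQ_s^2ds\preceq LI$. This covariance has trace $\gtrsim d$, by Condition~\ref{con:slope} and $\|A\|_\op\lesssim1$. With conditional probability $1-o(1)$, uniformly in $x$,
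\begin{gather}
1\lesssim\|\Xi\|\lesssim1,\qquad \int_0^h\|Q_s\Xi\|_4\,ds\lesssim h,\qquad
\sup_{s\le h}\Big\|\int_t^{t+s}\Sigma\,dB\Big\|\le2\sqrt h,\label{eq:g1}\\
\|\Xi'\|+\int_0^h\big(|\ip{Q_s\Xi,G(x)}|+|\ip{Q_s\Xi,\nabla V(x)}|\big)ds\le1/\gamma.\label{eq:g2}
\end{gather}
The first two bounds follow from Gaussian concentration. For the second, the functional has mean $O(h)$ and is $hd^{-1/4}$-Lipschitz in $\Xi$ for the unnormalized Euclidean norm. The third follows from Doob's inequality and $\|\Sigma-I\|_F\le1$. The left side of \eqref{eq:g2} has mean $O(h/\sqrt d)$.

Work on these events and on $\Omega_0$, and suppose $t+h\le\tau$. Let $\Delta_s=Z_{t+s}-x$ and $r=\sup_{s\le h}\|\Delta_s\|\le4$. For $y\in\D$,
\[
G(y)=\nabla f(y)+\lambda(x)\nabla V(y)+(\lambda(y)-\lambda(x))\nabla V(y).
\]
Condition~\ref{con:smooth} therefore gives
\[
G(Z_{t+s})=G(x)+A\Delta_s+c_s\nabla V(x)+R_s,\qquad |c_s|\lesssim1,\quad\|R_s\|_1\lesssim r^2,\quad\|R_s\|\lesssim r.
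\]
By interpolation, $\|R_s\|_{4/3}\le\|R_s\|_1^{1/2}\|R_s\|^{1/2}\lesssim r^{3/2}$. Since $d(Q_s\Delta_s)=Q_s(A\Delta_s\,ds+d\Delta_s)$, equation \eqref{eq:ito} yields
\[
\sqrt{2/\gamma}\,(\Xi+\Xi')=Q_h\Delta_h+\int_0^hQ_s\big(G(x)+c_s\nabla V(x)+R_s+O(\rho)\big)ds.
\]
Take the inner product with $\Xi$, and use \eqref{eq:g1}, \eqref{eq:g2} and H\"older's inequality with exponents $4$ and $4/3$. This gives
\[
\gamma^{-1/2}\lesssim e^{-h/L}+h\rho+hr^{3/2}.
\]
The first two terms on the right are negligible, so $r\gtrsim\gamma^{-1/3}h^{-2/3}$. On the other hand, \eqref{eq:ito} and \eqref{eq:g1} give
\[
r\le\Big(h\int_t^{t+h}\|G\|^2ds\Big)^{1/2}+O\big(h\rho+\sqrt{h/\gamma}\big).
\]
The last term is negligible compared with the lower bound on $r$, and the claim follows.
\end{proof}

\subsection{Descent up to time $2T$}
By Fubini's theorem and Markov's inequality, with high probability the conclusion of Lemma~\ref{lem:escape} fails only on a set of times of measure at most $1$. Integrate it over the other bad times in $[0,\tau-h]$. Since $\int_0^\tau\|G\|^2ds\lesssim1$, the set $\mathcal B$ of all bad times satisfies
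\begin{equation}\label{eq:bad}
|\mathcal B|\lesssim 1+h+\gamma^{2/3}h^{10/3}\lesssim\gamma^{7/10},\qquad\text{so}\qquad\rho|\mathcal B|\lesssim\gamma^{-1/20}.
\end{equation}

At a time outside $\mathcal B$ with $V\le v_1$, we have $\lambda\ge1/L$, so $\bar V$ grows at rate at least $\rho/L^3$. Apply \eqref{eq:Vpath} and \eqref{eq:bad} from the last time before $t$ at which $V\ge v_1$, or from time $0$ if there is none. For some $\iota\lesssim\gamma^{-1/20}$ and all $t\le\tau$, we obtain
\[
V(Z_t)\ge\min\{v_1,\ 2v_0+\rho t/L^3\}-\iota,\qquad |V(Z_t)-\bar V_t|\le\iota.
\]
Thus $V(Z_\tau)>v_0$, and $f(Z_\tau)<1$ by \eqref{eq:fpath}. Hence $\tau=2T$. Since $\rho T=\gamma^{1/20}$, we also have $\bar V_t\ge v_1-2\iota$ for $t\in[T,2T]$.

Let $\tilde\ell=(\ell-L\iota)_+$ on $[4v_0,v_1-\iota]$, and let $\tilde\ell=0$ elsewhere. At a time $s\notin\mathcal B$, either $\tilde\ell(\bar V_s)=0$ or $\lambda\ge\tilde\ell(\bar V_s)>0$. In both cases $\lambda^2\ge\lambda\tilde\ell(\bar V_s)$. For $t\in[T,2T]$, it follows that
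\[
\int_0^t\rho\lambda^2\|\nabla V\|^2ds\ge\int_0^t\tilde\ell(\bar V_s)\,d\bar V_s-O(\rho|\mathcal B|)\ge\int_{4v_0}^{v_1}\ell(v)\,dv-O(\gamma^{-1/20}).
\]
By \eqref{eq:fpath}, with high probability $f(Z_t)\le f_1:=\bar f-1/L$ for all $t\in[T,2T]$. This proves (i).

\subsection{All later times}\label{app:persist}
Now let $Z$ be the diffusion. We have
\[
\mathcal A(1/p_\gamma)=p_\gamma^{-1}\sum_i\partial_i(a\nabla f)_i\le O(d)/p_\gamma,
\]
so $\E_y[1/p_\gamma(Z_T)]\le e^{O(dT)}/p_\gamma(y)$. If $\mu_0\le L^d$ is the initial density, then by reversibility the density of $Z_T$ is
\[
p_\gamma(y)\,\E_y[(\mu_0/p_\gamma)(Z_T)]\le e^{O(dT)}.
\]
The law of $Z_T$ restricted to $\{f\le f_1\}$ is therefore dominated by $e^{O(dT)}e^{-\gamma d(f-f_1)}dx$. This measure is invariant. Using Condition~\ref{con:conf} and $f_1\le1$, we get for every $t\ge T$
\[
\P\big(f(Z_T)\le f_1,\ f(Z_t)>\bar f\big)\le e^{O(dT)}\int_{f>\bar f}e^{-\gamma d(f-f_1)}dx\le e^{O(dT)-(\gamma-1)d/L}\le e^{-d}.
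\]
This proves (ii).\qed

\section{Proof of Proposition~\ref{prop:cert}: Instability certificate}\label{app:spectral}
Let $W$ be a GOE matrix with off-diagonal variance $1/d$. We use Pastur's theorem \cite{Pastur}: if the empirical law of a bounded diagonal matrix converges to the law of a random variable $\mathsf D$, then the expected spectral law of its sum with $sW$ converges to a probability measure $\nu_{s,\mathsf D}$. The Stieltjes transform $g(z)=\int(y-z)^{-1}\nu_{s,\mathsf D}(dy)$ satisfies
\begin{equation}\label{eq:pastur}
g(z)=\E\big[(\mathsf D-z-s^2g(z))^{-1}\big],\qquad\operatorname{Im}z>0.
\end{equation}

\begin{lemma}\label{lem:edge}
Let $s\in[1/K,K]$ and $\mathsf D,\omega\in[0,K]$ satisfy $2s\,\E\omega\sqrt{\E\omega^2}-\E[\mathsf D\omega^2]\ge1/K$. Then $\nu_{s,\mathsf D}((-\infty,-\kappa])\ge\kappa$ for $\kappa=K^{-C}$, with $C$ absolute.
\end{lemma}

\begin{proof}
The hypothesis forces $\E\omega^2\in[1/(2K^2),K^2]$. After rescaling $\omega$ and replacing $K$ by a power of itself, we may assume that $\E\omega^2=1$.

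Suppose that $\nu_{s,\mathsf D}((-\infty,-\frac1{4K}])\le\tau^2$ for a small $\tau>0$. For $z=y+i\tau$ with $y\le-\frac1{2K}$, we then have $\operatorname{Im}g(z)\le\tau+16K^2\tau$. Write $z+s^2g(z)=\alpha+i\beta$. Then $0<\beta\le h^2$, where $h^2=18K^4\tau$, and we may assume $h\le1$. Taking imaginary parts in \eqref{eq:pastur} and using $\beta\ge s^2\operatorname{Im}g$ gives
\begin{equation}\label{eq:ward}
\E\big[((\mathsf D-\alpha)^2+\beta^2)^{-1}\big]\le s^{-2}.
\end{equation}
Hence $|g|\le1/s$ and $\P(|\mathsf D-\alpha|\le h)\le2K^2h^2$.

Let $\alpha_0$ be the value of $\alpha$ at $y=-\frac1{2K}$, so that $|\alpha_0|\le K+1$. By continuity, $\alpha$ takes every value in $(-\infty,\alpha_0]$ as $y$ varies. Covering $[0,K]\cap(-\infty,\alpha_0+h]$ by at most $K/h+3$ intervals $[\alpha-h,\alpha+h]$ shows that the event $\mathcal E=\{\mathsf D\le\alpha_0+h\}$ has probability at most $8K^3h$.

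Now fix $y=-\frac1{2K}$ and put $R=\mathsf D-\alpha_0$. Taking real parts in \eqref{eq:pastur} gives
\[
\frac1{2K}=-\alpha_0+\E\Big[\frac{s^2R}{R^2+\beta^2}\Big].
\]
By Cauchy--Schwarz and \eqref{eq:ward}, the event $\mathcal E$ contributes at least $-s\sqrt{\P(\mathcal E)}$. Off $\mathcal E$ we have $R>h$, so the AM--GM inequality gives
\[
\frac{s^2R}{R^2+\beta^2}\ge\frac{s^2}{R+h}\ge2s\omega-(R+h)\omega^2.
\]
The right side is bounded in absolute value by a power of $K$, also on $\mathcal E$. Since $\E\omega^2=1$, the terms in $\alpha_0$ cancel, and for an absolute constant $C'$,
\[
\frac1{2K}\ge2s\,\E\omega-\E[\mathsf D\omega^2]-K^{C'}\sqrt h\ge\frac1K-K^{C'}\sqrt h.
\]
This is false when $\tau$ is a sufficiently large negative power of $K$.
\end{proof}

To prove the proposition, let $\varphi$ equal $1$ on $(-\infty,-\kappa]$, equal $0$ on $[-\kappa/2,\infty)$, and be linear in between. It suffices to show that, with high probability, for all admissible $x$ and $D$,
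\begin{equation}\label{eq:unif}
\frac1d\tr\varphi\big(\nabla^2H(x)+\diag(D)\big)\ge\int\varphi\,d\nu_{s,D_{\mathsf i}}-\frac\kappa2.
\end{equation}

For fixed $x$, the compression of $\nabla^2H(x)$ to $x^\perp$ has the same law as that of $sW$. We may thus replace $\nabla^2H(x)$ by $sW$ at the cost of a bounded-rank perturbation, which changes the left side by $O(1/d)$. By Pastur's theorem and compactness of the set of laws on $[0,K]$,
\[
\frac1d\E\tr\varphi(sW+\diag(D))-\int\varphi\,d\nu_{s,D_{\mathsf i}}\to0
\]
uniformly in $s$ and $D$. The normalized trace is an $O(1/d)$-Lipschitz function of the standard Gaussians defining $W$. A deviation of fixed size from its mean therefore has probability at most $2e^{-cd^2}$.

Take a union bound over fine nets of $x$ in $\|\cdot\|$ and of $D$ in the supremum norm. These have $e^{O(d)}$ points. Because $\nabla^2H$ is Lipschitz in operator norm, and the mean above is Lipschitz in $(s,D)$, the bound \eqref{eq:unif} extends from the nets to all $x$ and $D$.\qed

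\section{Proofs for the Convex-Order Design}\label{app:cube}
In this appendix, $\lesssim$ and $O(\cdot)$ hide polynomial factors. Formula \eqref{eq:Phi} defines $u$ on all of $\R$. It is $1$-Lipschitz, constant on $(-\infty,0]$, nonnegative on $[1-\delta,\infty)$, and zero for large $y$. In the sense of measures,
\begin{equation}\label{eq:upp}
u''=\hat\mu-\mu_t,
\end{equation}
where $\hat\mu$ is the empirical law of the $|x_i|$ and $\mu_t$ is the law of $Y_t$.

\subsection{Proof of Proposition~\ref{prop:reg}: Regularity}
Let $\|x\|\le3$. Then $|u|\le3$, and $\psi$ is bounded and Lipschitz with absolute constants. Averaging over $S$ makes $\Gamma_t(y)$ smooth in $t$, with $k$-th derivative at most $C_k\delta^{-k}$. Differentiating \eqref{eq:Phi} gives
\[
(\nabla_x\Phi)_i=\int_0^{x_i}\psi(|y|)\,dy,\qquad\partial_t\Phi=-\int_0^2\psi\,\partial_t\Gamma_t\,dy.
\]

Let $e_y=(\operatorname{sign}(x_i)\mathbf 1\{|x_i|>y\})_i$. For real $\alpha,\beta$,
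\[
\int_0^\infty\big[(|\beta|-y)_+-(|\alpha|-y)_+-\operatorname{sign}(\alpha)\mathbf 1\{|\alpha|>y\}(\beta-\alpha)\big]dy=\tfrac12(\beta-\alpha)^2,
\]
and the integrand is nonnegative. Mark objects at a second point $(\tilde t,\tilde x)$ with tildes, and let $r=\|\tilde x-x\|+|\tilde t-t|$. We have $\sup|\tilde u-u|\lesssim r$. Together with the identity, this gives
\[
\int_0^2\Big|\tilde\psi-\psi-2\varpi u_+\big(\ip{e_y,\tilde x-x}-(\tilde t-t)\partial_t\Gamma_t\big)\Big|dy\lesssim r^2.
\]
Also,
\[
\int_{x_i}^{\tilde x_i}\tilde\psi(|y|)\,dy=\psi(|x_i|)(\tilde x_i-x_i)+O\big(|\tilde x_i-x_i|^2+r|\tilde x_i-x_i|\big).
\]
So $\partial_t\Phi$ and $\nabla_x\Phi$ have first-order expansions in $(t,x)$ with polynomially bounded derivatives and remainders $O(r^2)$, the latter in $\|\cdot\|_1$. In particular,
\[
\nabla_x^2\Phi=\diag(\psi(|x_i|))+\int_0^22\varpi u_+\,e_y\otimes e_y\,dy,
\]
and the integral has nuclear norm at most $12$.

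The implicit function theorem gives $\nabla V=\nabla_x\Phi/J$, with $\theta\le J\lesssim1$. Also $V\le18/\theta$. The chain rule now gives Condition~\ref{con:smooth}. It also shows that $\nabla^2V-J^{-1}\nabla_x^2\Phi$ has rank at most two and polynomial norm.

Finally, convexity and $\Phi(t,0)=0$ give $\ip{x,\nabla_x\Phi}\ge\Phi=\theta V$. Hence $\|\nabla V\|\ge\theta V/(3J)$, as Condition~\ref{con:conf} requires.\qed

\subsection{Proof of Proposition~\ref{prop:slope}: Slope}
Fix $x\in\D$ with $t=V(x)\le v_1$ and $\lambda=\lambda(x)\le\ell(t)$. Put
\[
D_i=\lambda_+\psi(|x_i|)/J+\eps^{-5}\chi''(x_i),\qquad s=\sqrt{\xi''(\|x\|^2)}.
\]
The $D_i$ are nonnegative and polynomial. Since $\theta v_0\le\Phi(t,x)\le\|x\|^3$, the quantity $1/s$ is polynomial too.

By Proposition~\ref{prop:reg}, $\nabla^2f+\lambda\nabla^2V\preceq\nabla^2H+\diag(D)+R$, where $R$ has polynomial nuclear norm. The number of eigenvalues of $R$ above any fixed positive level is bounded independently of $d$. By Weyl's inequality and Proposition~\ref{prop:cert}, it suffices to find a polynomially bounded $\omega$ for which the left side of \eqref{eq:cert} is at least inverse polynomial.

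\paragraph{Few coordinates touch the wall.}
Since $\Phi(t,x)\le\theta$ and $u$ is $1$-Lipschitz,
\begin{equation}\label{eq:usmall}
u\le2(3\theta)^{1/4}\le3\delta^4\quad\text{on }[0,1].
\end{equation}
This bound uses only $V(x)\le1$. As $\Gamma_t(1-\delta)=0$, it implies
\begin{equation}\label{eq:wall}
\P(|x_{\mathsf i}|>1)\le u(1-\delta)/\delta\le3\delta^3.
\end{equation}

\paragraph{Case 1: $\min u<-\delta$.}
Let $y_0\ge0$ minimize $u$, so that $u'(y_0-)\le0$. The function $u$ returns to zero before $y=1$. So there is $y_1>y_0$ with $u'(y_1)>\delta$ and $u<0$ on $[y_0,y_1]$. By \eqref{eq:upp}, $\hat\mu([y_0,y_1])\ge\delta$. Coordinates with $|x_i|\in[y_0,y_1]$ have $D_i=0$. With $\omega=\mathbf 1\{|x_{\mathsf i}|\in[y_0,y_1]\}$, the left side of \eqref{eq:cert} is at least $2s\delta^{3/2}$.

\paragraph{Case 2: $u\ge-\delta$.}
Let $c_\delta=(1-\delta)(1-2\delta)^2\ge1-5\delta$. Then
\[
\|x\|^2=\E Y_t^2+2\int_0^\infty u\,dy\ge c_\delta t-2\delta\ge t-7\delta,
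\]
so $s\ge\sqrt{\xi''(t-7\delta)}$.

Let $F$ be the event that the first alternative is used in the definition of $Y_t$. Define $\sigma\ge0$ by
\[
\sigma(Y_t)^2=(1-\delta)^{-1}\,\E\big[w_{t+\delta S}^2\mathbf 1_F\mid Y_t\big].
\]
Then $\E\sigma(Y_t)^2=1$. Because of the term $\delta U$, the measure $\sigma^2\mu_t$ has density at most $1/\delta$. The measure $\mu_t$ has density at least $\delta$ on $[0,1-\delta]$. Hence $\sigma\le1/\delta$, and so $\E\sigma(Y_t)\ge\delta$. Combining this with the conditional Jensen inequality,
\begin{equation}\label{eq:sigma}
\E\sigma(Y_t)\ge(1-\delta)\max\{\delta,\ \E|w_{t+\delta S}|\}.
\end{equation}
Apply It\^o's formula to the $C^2$ function $z\mapsto\int_0^\infty\psi(y)(|z|-y)_+dy$, whose second derivative is $\psi(|z|)$. With $\psi$ held fixed, this gives
\begin{equation}\label{eq:J}
J=\theta+\int_0^2\psi\,\partial_t\Gamma_t\,dy=\theta+\frac{c_\delta}2\,\E\big[\psi(Y_t)\sigma(Y_t)^2\big].
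\end{equation}

For any smooth nondecreasing $\varphi$, equation \eqref{eq:upp} and integration by parts give
\[
\int\varphi(u)\,d(\hat\mu-\mu_t)=-\int_\R\varphi'(u)\,(u')^2\,dy\le0.
\]
So $u(|x_{\mathsf i}|)$ is stochastically dominated by $u(Y_t)$. Couple $\mathsf i$ and $Y_t$ so that $u(|x_{\mathsf i}|)\le u(Y_t)$ almost surely, and take
\[
\omega=\sigma(Y_t)\,\mathbf 1\{|x_{\mathsf i}|\le1\}.
\]
When $|x_{\mathsf i}|\le1$, we have $D_{\mathsf i}\le\lambda_+\psi(Y_t)/J$. Thus \eqref{eq:J} gives $\E[D_{\mathsf i}\omega^2]\le2\lambda_+/c_\delta$. By \eqref{eq:wall}, $\sigma\le1/\delta$ and $\E\sigma(Y_t)\ge\delta$,
\[
\E\omega^2\ge1-3\delta,\qquad\E\omega\ge(1-3\delta)\,\E\sigma(Y_t).
\]
Write $\Lambda=\ell(t)/(1-12\delta)$. By \eqref{eq:sigma}, the left side of \eqref{eq:cert} is at least
\[
2\Lambda\Big[(1-3\delta)^{3/2}(1-\delta)-\frac{1-12\delta}{1-5\delta}\Big]\ge2\delta\Lambda\ge2\delta^2\sqrt{\xi''(\delta)}.
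\]

Both cases give an inverse polynomial bound. Finally, $\ell$, $1/\ell$ and the Lipschitz constant of $\ell$ are polynomial on $[v_0,v_1]$, because $t-7\delta\ge\delta$ there, $\E|w_t|\le1$, and $S$ has a smooth density.\qed

\section{Proof of Theorem~\ref{thm:main}: Optimization error}\label{app:main}
We work on the high-probability event on which the derivative bounds for $H$ and Condition~\ref{con:slope} hold. Below, $C_\xi$ denotes constants depending only on $\xi$.

\paragraph{The conditions.}
The function $\chi$ is convex and $C^3$, grows quadratically, and has bounded second and third derivatives. So $f$ satisfies Condition~\ref{con:smooth} and the integral bound in Condition~\ref{con:conf}, with polynomial $L$.

The function $\phi(y)=y^2/(1+y)$ is convex on $[0,\infty)$. By Jensen's inequality, the wall in \eqref{eq:f} is at least $\eps^{-5}\phi(\dist(x,\K)^2)$. Hence $f(x)\le1$ implies $\dist(x,\K)\le C_\xi\eps^{5/4}$. For small $\eps$, it then implies $\|x\|\le2$ and
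\begin{equation}\label{eq:proj}
H(\Pi_\K x)\le f(x)+C_\xi\eps^{5/4}.
\end{equation}
The requirements on $V$ are immediate for the ball, and Proposition~\ref{prop:reg} gives them for the cube. Condition~\ref{con:slope} comes from Section~\ref{sec:ball} or Proposition~\ref{prop:slope}. For the cube, near-optimality of the control bounds $t_*$ below in terms of $\xi$, so $4v_0\le v_1$ for small $\eps$.

\paragraph{The initial point.}
In both designs, $V$ is nondecreasing in each $|x_i|$. The function $r\mapsto V(r\mathbf 1)$ is independent of $d$, vanishes at $0$, and has a polynomial Lipschitz constant on $[0,1]$. Moreover, $V(r\mathbf 1)\le4v_0$ forces $r\le7\sqrt\delta$. This is clear for the ball. For the cube, it follows from \eqref{eq:usmall} at $y=0$, because $\E Y_t\le\sqrt{33\delta}+2\delta$ for $t\le4v_0$.

We can therefore choose $0<r_1<r_2\le7\sqrt\delta$ with $V(r_1\mathbf 1)=2v_0$ and $V(r_2\mathbf 1)=4v_0$, and $1/(r_2-r_1)$ is polynomial. On $[r_1,r_2]^d$, we have $2v_0\le V\le4v_0$ and $f\le f_0:=C_\xi\sqrt\delta$.

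\paragraph{The energy.}
Since $\sqrt{\xi''}$ is $\frac12$-H\"older and $\E|w_t|\le1$, both designs satisfy
\[
\int_{4v_0}^{v_1}\ell(v)\,dv\ge E_\star-C_\xi\sqrt\delta.
\]
Apply Theorem~\ref{thm:descent}, conditionally on $H$, with a sufficiently large polynomial $L\ge\max\{\eps^{-2},1/(r_2-r_1)\}$. It gives $\bar f\le-E_\star+C_\xi\eps^2$. By \eqref{eq:proj}, $f(x)\le\bar f$ implies $H(\Pi_\K x)\le-E_\star+\eps$ once $\eps\le\eps_0$. Both limits follow. For $\gamma=\eps^{-C}$ and $\eta=1/\gamma$, the number of steps is $\lceil\gamma^{9/5}\rceil\le\lceil\eps^{-2C}\rceil$.\qed

\end{document}
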